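# Honest and fully adaptive confidence balls in regression with replicated designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^2$ confidence balls for a regression function when the learner chooses where to place its $n$ observations. Under regular or i.i.d. designs, a ball that is honest over all bounded functions has radius at least of order $n^{-1/4}$, so it cannot adapt to high smoothness. We show that a suitable design removes this barrier. Our algorithm, RepliCert, replicates random design points a random number of times. It estimates the $L^2$ error of any predictor to within order $\sqrt{(\log n)/n}$, without any smoothness assumption and under unknown heteroscedastic noise of bounded variance. This gives balls that are honest over all bounded functions and adapt to every Sobolev smoothness. If the design must be drawn in advance, the rate is $(\log n)/\sqrt n$. If no point may be used more than $m$ times, a term $(mn)^{-1/4}$ is added. We prove matching lower bounds in every case, including the logarithmic factors and the dependence on the confidence level.

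## 1 Introduction

We ask how well a learner can know its own error in nonparametric regression, when it may place a budget of $n$ noisy evaluations wherever it likes. The learner returns an estimate of the regression function $f$ and a radius. The resulting ball should be *honest*: it contains $f$ with a prescribed probability, whatever $f$ is. It should also be *adaptive*: if $f$ happens to be easy to estimate, the radius is correspondingly small.

In the classical sampling models these requirements conflict. Li (1989) showed that honesty without assumptions forces a radius of order $n^{-1/4}$, even at the simplest $f$; see also Baraud (2004). If honesty is required only over functions of smoothness $s$, adaptation is possible up to smoothness $2s$ and no further (Cai and Low, 2006; Robins and van der Vaart, 2006). Sparse regression has a similar obstruction (Nickl and van de Geer, 2013). The usual remedy is to give up coverage at some functions, through separation or self-similarity conditions (Bull and Nickl, 2013; Nickl and Szabó, 2016). Recent work removes assumptions on the design density, but remains subject to the same barrier (Aronow and Lopatto, 2026).

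In all these results the design is imposed on the learner. To our knowledge, it has remained undecided whether the barrier survives when the learner chooses the design. There is reason to expect that it does, since active sampling does not improve the minimax estimation rate over Hölder classes (Castro et al., 2005). Observing points twice does not remove it either. Carpentier et al. (2018) multiply two residuals at the same location to cancel the unknown noise variance, and Locatelli et al. (2019) use this statistic as an error certificate in active matrix completion. For general regression functions, it again gives a radius of order $n^{-1/4}$.

We show that the barrier disappears when the number of replicates ranges over all scales. For a fixed confidence level, the smallest radius compatible with honesty over all bounded functions has the following order.

| Design | At most $m$ replicates per point | Unlimited replicates |
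|---|---|---|
| Drawn in advance | $(mn)^{-1/4}+(\log n)/\sqrt n$ | $(\log n)/\sqrt n$ |
| Sequential | $(mn)^{-1/4}+\sqrt{(\log n)/n}$ | $\sqrt{(\log n)/n}$ |

These quantities are *additive* errors. Around any estimator, our radius exceeds the realized loss by at most a constant times the entry in the table. With unlimited replicates, honesty therefore costs nothing to first order at any rate polynomially slower than $n^{-1/2}$.

Several ingredients have precedents. Trading the number of points against the effort per point, over geometric scales, goes back to Levin (1987). This idea detects a signal of unknown sparsity and amplitude, up to logarithmic factors, in the most biased coin problem and its relatives (Jamieson et al., 2016; de Heide et al., 2021; Saad et al., 2023). Castro (2014) gives lower bounds for adaptive detection at a single scale. Abandoning unpromising points early is used by Malloy and Nowak (2014) and by Lee and Valiant (2021). Random truncation with inverse-probability weights is the debiasing device of Rhee and Glynn (2015). We combine these ideas into an unbiased estimator of the squared error whose variance shrinks with the error itself, at a logarithmic expected cost per point. Our lower bounds show that the costs of the different scales must add up.

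## 2 Regression with a chosen design

We first describe the sampling model. We then recall two known facts that we use, and define the target rates.

### 2.1 Sampling model

Let $\mu$ be an atomless probability measure on a Borel set $\mathcal X\subset\mathbb R^d$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. A *problem* is a Markov kernel $(P_x)_{x\in\mathcal X}$, where $P_x$ has mean $f(x)$ and variance at most $1$. The noise law is unknown and may depend on $x$. We write $\mathcal P$ for the set of problems in which $f$ takes values in $[0,1]$.

A *strategy* makes at most $n$ queries. At round $t$ it picks $X_t$, using its past observations and its internal randomness, and receives a fresh draw $Y_t\sim P_{X_t}$. We call a general strategy *sequential*. It is *oblivious* if its queries depend on its internal randomness only. It is *$m$-limited*, for $2\le m\le\infty$, if almost surely no point is queried more than $m$ times.

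### 2.2 Adaptive estimation

Fix an orthonormal basis $(\varphi_k)_{k\ge1}$ of $L^2(\mu)$ and define
$$
\mathcal E(\beta,B)=\Big\{f:\ \sum_k k^{2\beta}\langle f,\varphi_k\rangle^2\le B^2\Big\}.
$$
For the trigonometric basis of $[0,1]^d$, ordered by frequency, this is a periodic Sobolev ball of smoothness $s=\beta d$. It is classical that estimators can adapt to $\beta$. Appendix A.4 gives a short proof under our noise assumption.

**Proposition 1** (adaptive estimation, classical). *There is a $[0,1]$-valued estimator $\hat f$, based on $n\ge2$ observations at i.i.d. points from $\mu$, with the following property. For all $\beta,B>0$, $\delta\in(0,1)$ and every problem in $\mathcal P$ with $f\in\mathcal E(\beta,B)$, with probability at least $1-\delta$,*
$$
\|\hat f-f\|\le C(\beta,B,\delta)\,n^{-\beta/(2\beta+1)}.
$$

### 2.3 Honest confidence balls

A strategy that outputs $(\hat f,\hat R)$ is *honest at level $\delta$* over a set of problems if $\mathbb P(\|\hat f-f\|\le\hat R)\ge1-\delta$ for each of them. The probability includes the randomness of the design.

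By sample splitting, it suffices to estimate $\theta=\|f-h\|$ for a fixed function $h$. Note that $\theta^2$ is the excess squared-loss risk of $h$. We write $g=f-h$, and call $Y-h(x)$ a *residual* at $x$ when $Y\sim P_x$.

**Proposition 2** (double sampling; Carpentier et al., 2018; Locatelli et al., 2019). *The product of two independent residuals at $x$ has mean $g(x)^2$.*

The variance of this product need not vanish when $g=0$. An average of $n$ products therefore resolves $\theta^2$ only to order $n^{-1/2}$, and $\theta$ only to order $n^{-1/4}$.

From now on $\delta\in(0,1/20]$, and we set
$$
N=\frac{n}{\log(1/\delta)},\qquad \rho_\gamma=(mN)^{-1/4}+\frac{(\log N)^{\gamma/2}}{\sqrt N}.
$$
The value $\gamma=1$ corresponds to sequential strategies and $\gamma=2$ to oblivious ones.

## 3 RepliCert algorithm

An error of norm $\theta$ may have amplitude $a$ on a set of measure $\theta^2/a^2$, for any $a\in[\theta,1]$. Finding it takes about $a^2/\theta^2$ points with about $a^{-2}$ replicates each. The total, $\theta^{-2}$, does not depend on $a$. RepliCert therefore spreads its budget over all dyadic numbers of replicates. It accesses $\mu$ only through independent draws.

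The parameters are
$$
L=\max\Big\{0,\Big\lfloor\log_2\frac{\min(m,N)}{130}\Big\rfloor\Big\},\qquad W=(L+1)^\gamma,\qquad p_j=\frac{2^{-j}+W2^{-(L+j)/2}}{8}\quad(0\le j\le L).
$$
The $p_j$ decrease, and $p_0\le1$ because $(L+1)^22^{-L/2}\le7$. A *depth* is a random variable $T\in\{-1,0,\dots,L\}$ with $\mathbb P(T\ge j)=p_j$ for $0\le j\le L$.

**Algorithm 1: RepliCert$(h,n,\delta,m,\gamma)$**

1. Set $K=\lceil8\log(1/\delta)\rceil$ and $M=\lfloor n/(1040KW)\rfloor$.
2. For each of $K$ independent groups:
   - Draw points $x_1,\dots,x_M\sim\mu$ and depths $T_1,\dots,T_M$, all independent.
   - Compute $Z_i=\mathrm{Probe}(x_i,T_i)$ for $i\le M$, and their average $\bar Z$.
   - Give the group the value $\sqrt{\max(\bar Z,0)}$. If the group would need more than $n/K$ queries, abandon it before exceeding that number and give it the value $0$.
3. Output a median $\hat\theta$ of the $K$ values.

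**Algorithm 2: Probe$(x,T)$**

1. For $j=0,\dots,T$: if $j=L$, or if $j<L$ and $\mathrm{Screen}(x,j)$ returns *loud*, then
   - take two fresh batches of $2^j$ residuals at $x$, with means $A_j$ and $A_j'$;
   - return $A_jA_j'/p_j$.
2. Return $0$.

**Algorithm 3: Screen$(x,j)$**

1. For $r=1,\dots,L-j$:
   - Take a fresh block of $64\cdot2^j$ residuals at $x$. Flag it if its mean exceeds $2\cdot2^{-j/2}$ in absolute value.
   - If at most $r/2$ of the first $r$ blocks are flagged, return *quiet*.
2. Return *loud*.

**Finding the scale.** The screens look for the level at which $2^{-j}$ is comparable to $g(x)^2$. Stopping too early would inject noise where there is little signal, so a loud answer requires a long confirmation. A quiet answer usually takes one block. On average, each point pays for confirmation at only a bounded number of levels.

**Estimating the error.** At the selected level, Probe applies Proposition 2 to fresh batch means. Dividing by $p_j$ compensates for the chance that the depth was too small to reach this level. Errors in the screens affect the variance and the cost of Probe, but they create no bias.

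**The oblivious version.** A probe of depth $T\ge0$ never uses more than
$$
U(T)=\sum_{j=0}^{T}64(L-j)2^j+2^{T+1}
$$
queries. Set $U(-1)=0$. When $\gamma=2$, a group is abandoned at the outset if $\sum_iU(T_i)>n/K$. Otherwise each $x_i$ is queried exactly $U(T_i)$ times, and the probes are run on the stored observations.

## 4 Analysis

We first bound the error of RepliCert and derive adaptive confidence balls. We then show that no strategy does better.

### 4.1 Upper bound on the error of RepliCert

**Theorem 1.** *There are numerical constants $C$ and $N_0$ such that the following holds for $N\ge N_0$, $2\le m\le\infty$ and $\gamma\in\{1,2\}$. RepliCert makes at most $n$ queries and is $m$-limited. For $\gamma=2$, its design depends neither on the observations nor on $h$. For every problem and every $h$ such that $\int g^4d\mu\le\kappa^2\int g^2d\mu<\infty$ with $\kappa\ge1$, with probability at least $1-\delta$,*
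$$
\big|\hat\theta-\|f-h\|\big|\le C\kappa\rho_\gamma .
$$

The proof is in Appendix A. Its main step shows that a probe has mean $g(x)^2$, expected cost $O(W)$, and second moment $O(g(x)^2+g(x)^4+2^{-L}/W)$.

If $f$ and $h$ take values in $[0,1]$, we may take $\kappa=1$. Conditioning on the training data gives the following.

**Corollary 1** (a ball around any estimator). *Let $\hat f$ be any $[0,1]$-valued estimator computed from separate data. Run RepliCert with $h=\hat f$ and put $\hat R=\hat\theta+C\rho_\gamma$. For $N\ge N_0$ and every problem in $\mathcal P$, with probability at least $1-\delta$,*
$$
\|\hat f-f\|\le\hat R\le\|\hat f-f\|+2C\rho_\gamma .
$$

Now give half of the budget to the estimator of Proposition 1 and half to RepliCert with $\gamma=2$. Since $(\log n)/\sqrt n=O(n^{-\beta/(2\beta+1)})$ for every $\beta$, we obtain full adaptation.

**Corollary 2** (adaptation to every smoothness). *Fix $\delta$ and let $n\ge n_0(\delta)$. There is an oblivious $m$-limited strategy that is honest at level $\delta$ over $\mathcal P$ and has the following property. For all $\beta,B>0$ and every problem in $\mathcal P$ with $f\in\mathcal E(\beta,B)$, with probability at least $1-2\delta$,*
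$$
\hat R\le C(\beta,B,\delta)\Big(n^{-\beta/(2\beta+1)}+(mn)^{-1/4}\Big).
$$

**Remark 1** (sparse regression). Let $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\ne0$ unknown, and let $f$ and $\hat f$ be linear, with no bound on their coefficients. Then $\int g^4d\mu=3\theta^4$, so Theorem 1 applies with $\kappa=1+2\theta$. If $C\rho_1\le1/4$, the radius $\hat R=2(\hat\theta+C\rho_1)$ satisfies $\theta\le\hat R\le3\theta+4C\rho_1$ with probability at least $1-\delta$. For $m=\infty$, fixed $\delta$ and $d\ge n$, we have $\rho_1^2=O((\log d)/n)$. The ball is thus honest over all linear functions, and its squared radius is $O(k(\log d)/n)$ whenever $\hat f$ attains the $k$-sparse rate. Without replicates, such adaptation fails in general (Nickl and van de Geer, 2013).

**Remark 2** (stopping rules). Let $\hat f_1,\hat f_2,\dots$ be $[0,1]$-valued estimators trained on growing samples, and let $\varepsilon\le1/2$. Estimate the loss of $\hat f_i$ to within $\varepsilon/4$ at level $\delta/(2i^2)$, and stop once the estimate is at most $3\varepsilon/4$. With probability at least $1-\delta$, any output has loss at most $\varepsilon$, and the rule stops no later than the first $i$ with loss at most $\varepsilon/2$. For $m=\infty$, the $i$-th check takes $O(\varepsilon^{-2}\log(1/\varepsilon)\log(i/\delta))$ queries. Double sampling would take order $\varepsilon^{-4}$.

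### 4.2 Lower bound

Let $\mu$ be the uniform distribution on $[0,1]^d$, and let the noise be $\mathcal N(0,1)$ and known to the learner. For an integer $s\ge1$, let $\mathcal H_s$ be the set of smooth $f:[0,1]^d\to[0,1]$ whose partial derivatives of orders $1$ to $s$ are bounded by $1$ in absolute value.

**Theorem 2.** *Consider a sequential strategy and let $\gamma=1$, or an oblivious strategy and let $\gamma=2$. Suppose that $\mathbb P(\hat R\le r)\ge1/2$ when $f\equiv1/2$.*

*(a) If the strategy is $m$-limited and honest at level $\delta$ over all measurable $f:[0,1]^d\to[0,1]$, then $r\ge c\rho_\gamma$ for $N\ge N_0$. Here $c>0$ and $N_0$ are numerical constants.*

*(b) If it is honest at level $\delta\ge1/n$ over $\mathcal H_s$, then $r\ge c(\log N)^{\gamma/2}/\sqrt N$ for $N\ge N_0$. Here $c>0$ and $N_0$ depend only on $s$ and $d$.*

The proof is in Appendix B. It uses order $\log N$ priors, which perturb the constant function by about the same norm but with different amplitudes. A potential argument shows that each query makes progress against only a bounded number of them.

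Part (a) matches Corollary 1 with $\hat f\equiv1/2$. It also shows that $\rho_\gamma$ is the minimax rate for estimating $\|f-h\|$ over $\mathcal P$, in the worst case over $h$. Indeed, an estimate with error $\eta$ for $h\equiv1/2$ yields an honest ball with $r=2\eta$. Part (b) shows that assuming any finite smoothness does not improve the rates for unlimited replicates.

The two theorems also determine how much replication is needed. Take the trigonometric basis and $B\ge1/2$, so that the constant $1/2$ lies in $\mathcal E(s/d,B)$. Comparing $(mn)^{-1/4}$ with $n^{-s/(2s+d)}$ in Corollary 2 and Theorem 2(a) gives the following.

**Corollary 3** (replication needed for adaptation). *Fix $\delta$ and $s>0$, and let $m=m_n\ge2$. There are $m$-limited strategies that are honest over $\mathcal P$ and have radius $O(n^{-s/(2s+d)})$ with probability at least $1-2\delta$, uniformly over problems in $\mathcal P$ with $f\in\mathcal E(s/d,B)$, if and only if*
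$$
m_n=\Omega\big(n^{(2s-d)/(2s+d)}\big).
$$

## 5 Conclusion and discussion

A learner that may replicate its observations can have honesty over all bounded functions together with adaptation to every smoothness. We determined the smallest honest radius, up to numerical constants, as a function of the budget, the confidence level and the number of replicates. Almost all of the gain over $n^{-1/4}$ is available with a design drawn in advance. Reacting to the observations saves a further factor $\sqrt{\log n}$ when replicates are unlimited.

The method needs conditionally independent replicates and a known upper bound on the noise variance. We have not optimized the constants, which are large. The results concern the $L^2$ norm and do not give adaptive bands in the supremum norm. We leave open the optimal radius for designs with a fixed number of adaptive rounds.

## References

Aronow, P. M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

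Baraud, Y. (2004). Confidence balls in Gaussian regression. *Annals of Statistics*, 32.

Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probability Theory and Related Fields*, 156.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Annals of Statistics*, 34.

Carpentier, A., Klopp, O., Löffler, M., and Nickl, R. (2018). Adaptive confidence sets for matrix completion. *Bernoulli*, 24.

Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20.

Castro, R., Willett, R., and Nowak, R. (2005). Faster rates in regression via active learning. *NeurIPS*.

de Heide, R., Cheshire, J., Ménard, P., and Carpentier, A. (2021). Bandits with many optimal arms. *NeurIPS*.

Jamieson, K., Haas, D., and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

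Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

Levin, L. A. (1987). One-way functions and pseudorandom generators. *Combinatorica*, 7.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17.

Locatelli, A., Carpentier, A., and Valko, M. (2019). Active multiple matrix completion with adaptive confidence sets. *AISTATS*. arXiv:2605.02458.

Malloy, M. L. and Nowak, R. D. (2014). Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 60.

Nickl, R. and Szabó, B. (2016). A sharp adaptive confidence ball for self-similar functions. *Stochastic Processes and their Applications*, 126.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Annals of Statistics*, 41.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63.

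Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics*, 34.

Saad, E. M., Verzelen, N., and Carpentier, A. (2023). Active ranking of experts based on their performances in many tasks. *ICML*.

## A Upper bound for RepliCert

In Sections A.1 and A.2 the point $x$ is fixed, and $g$ stands for the number $g(x)$.

### A.1 The screen

**Lemma 1.** *Let $0\le j<L$ and $a=2^{-j/2}$.*

*(i) If $|g|\le a$, then $\mathrm{Screen}(x,j)$ is loud with probability at most $4^{-(L-j)}$, and it uses at most $4/3$ blocks in expectation.*

*(ii) If $|g|\ge3a$, then it is quiet with probability at most $1/3$.*

*Proof.* Call a block *bad* if its mean differs from $g$ by at least $a$. Blocks are independent, and by Chebyshev's inequality each is bad with probability at most $1/64$. Let $F_r$ be the event that at least $r/2$ of the first $r$ blocks are bad. A union bound over subsets of blocks gives
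$$
\mathbb P(F_r)\le2^r64^{-r/2}=4^{-r}.
$$

In case (i), every flagged block is bad, so passing round $r$ implies $F_r$. Taking $r=L-j$ gives the first claim. The expected number of blocks is at most $\sum_{r\ge0}4^{-r}=4/3$.

In case (ii), every unflagged block is bad, so a quiet answer at round $r$ implies $F_r$. The total probability is at most $\sum_{r\ge1}4^{-r}=1/3$. ∎

### A.2 The probe

**Lemma 2.** *Let $T$ be a depth and $Z=\mathrm{Probe}(x,T)$. Then*
$$
\mathbb EZ=g^2,\qquad \mathbb EZ^2\le1600\big(g^2+g^4+2^{-L}/W\big).
$$
*For both values of $\gamma$, the number of queries is at most $m$ and has expectation at most $130W$.*

*Proof.* Generate the screens and final batches of all levels in advance, independently of one another and of $T$. Let $\tau$ be the first level $j<L$ whose screen is loud, with $\tau=L$ if there is none. Then
$$
Z=\mathbf 1\{T\ge\tau\}\,A_\tau A'_\tau/p_\tau .
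$$
Given $\tau=j$, the indicator and the two batch means are independent. The indicator has mean $p_j$. Each batch mean has mean $g$ and second moment at most $g^2+2^{-j}$. Hence $\mathbb EZ=g^2$, and
$$
\mathbb EZ^2\le\mathbb E\frac{(g^2+2^{-\tau})^2}{p_\tau}\le2g^4\,\mathbb E\frac1{p_\tau}+2\,\mathbb E\frac{4^{-\tau}}{p_\tau}.\tag{1}
$$

*Location of $\tau$.* Let $k$ be the least $j\in\{0,\dots,L-1\}$ with $2^{-j}<g^2$, with $k=L$ if there is none. Lemma 1(i) applies to the levels $j<k$. Lemma 1(ii) applies to the levels $k+4\le j<L$, where $|g|>4\cdot2^{-j/2}$. Therefore
$$
\mathbb P(\tau=j)\le4^{-(L-j)}\ \ (j<k),\qquad \mathbb P(\tau\ge k+4+i)\le3^{-i}\ \ (i\ge0).\tag{2}
$$

*Second moment.* By (2), $\mathbb E2^\tau\le2^{k+4}\sum_{i\ge0}(2/3)^i=48\cdot2^k$. If $k\ge1$, then $g^2\le2^{1-k}$. So in all cases $g^42^k\le2(g^2+g^4)$. Since $1/p_j\le8\cdot2^j$, we get
$$
g^4\,\mathbb E[1/p_\tau]\le768(g^2+g^4).
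$$

For the last term of (1), the definition of $p_j$ gives two bounds:
$$
\frac{4^{-j}}{p_j}\le8\cdot2^{-j},\qquad \frac{4^{-j}}{p_j}\le\frac{8\cdot2^{-L}}{W}\,2^{3(L-j)/2}.
$$
On the event $k\le\tau<L$, the first bound is at most $8g^2$. For $j<k$ and for $j=L$, we use the second bound together with $\mathbb P(\tau=j)\le4^{-(L-j)}$, which is trivial for $j=L$. This yields
$$
\mathbb E\frac{4^{-\tau}}{p_\tau}\le8g^2+\frac{8\cdot2^{-L}}W\sum_{i\ge0}2^{-i/2}\le8g^2+\frac{28\cdot2^{-L}}W.
$$
Substituting into (1) proves the bound on $\mathbb EZ^2$.

*Maximal cost.* If $L=0$, then $U(L)=2\le m$. If $L\ge1$, then
$$
U(L)\le64\cdot2^L\sum_{i\ge1}i2^{-i}+2^{L+1}=130\cdot2^L\le m.
$$

*Expected cost.* We use the facts
$$
2^jp_j=\frac{1+W2^{-(L-j)/2}}8,\qquad\sum_{i\ge1}i2^{-i/2}\le9.
$$

Let $\gamma=1$, and let $b_j\le L-j$ be the expected number of blocks used by the screen at level $j$. By Lemma 1(i) and (2),
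$$
\sum_{j<L}\mathbb P(\tau\ge j)\,b_j\le\tfrac43L+L\big(4+\tfrac32\big)\le7L.
$$
The screen at level $j$ is run exactly when $T\ge j$ and $\tau\ge j$, and this event is independent of its blocks. The expected cost of all screens is thus
$$
\sum_{j<L}64\cdot2^jp_j\,\mathbb P(\tau\ge j)\,b_j\le8(7L+9W)\le128W.
$$
The final batches have expected cost $\mathbb E[2^{\tau+1}p_\tau]\le(1+W)/4\le W$.

Let $\gamma=2$, so that $\sum_{j\le L}(L-j)\le W/2$. Then
$$
\mathbb EU(T)\le\sum_{j\le L}2^jp_j\big(64(L-j)+2\big)\le8\Big(\frac W2+9W\Big)+\frac{L+1+4W}4\le130W.\qquad∎
$$

### A.3 Proof of Theorem 1

Each group uses at most $n/K$ queries. The drawn points are almost surely distinct, so the strategy is $m$-limited by Lemma 2. For $\gamma=2$, the queries are determined by the points and the depths.

We have $K\le9\log(1/\delta)$ and $W\le(\log_2N)^\gamma$. Choose $N_0$ so that $n/(1040KW)\ge1$ whenever $N\ge N_0$. Then
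$$
MW\ge N/18720,\qquad 2^L\ge\min(m,N)/260.\tag{3}
$$

Consider one group, and define $Z_1,\dots,Z_M$ as if it were never abandoned. Its expected cost is at most $130WM\le n/(8K)$. By Markov's inequality, it is abandoned with probability at most $1/8$.

The $Z_i$ are i.i.d. Integrating Lemma 2 over $x\sim\mu$ gives
$$
\mathbb EZ_i=\theta^2,\qquad\mathbb EZ_i^2\le1600\big(2\kappa^2\theta^2+2^{-L}/W\big).
$$
By Chebyshev's inequality, with probability at least $7/8$,
$$
|\bar Z-\theta^2|\le u\theta+v^2,\qquad\text{where}\quad u=\frac{160\kappa}{\sqrt M},\quad v=\Big(\frac{12800\cdot2^{-L}}{MW}\Big)^{1/4}.
$$
On this event, put $y=\sqrt{\max(\bar Z,0)}$ and $\eta=|y-\theta|$. Then $\eta(y+\theta)\le u\theta+v^2$ and $y+\theta\ge\max(\theta,\eta)$. If $\eta>0$, it follows that $\eta\le u+v^2/\eta$, and hence $\eta\le u+v$.

Each group therefore has a value within $u+v$ of $\theta$ with probability at least $3/4$. The groups are independent. By Hoeffding's inequality, more than half of them have this property, except with probability $e^{-K/8}\le\delta$. In that case $|\hat\theta-\theta|\le u+v$.

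Finally, (3) gives $u=O\big(\kappa(\log N)^{\gamma/2}/\sqrt N\big)$ and $v=O\big((mN)^{-1/4}+N^{-1/2}\big)$. ∎

### A.4 Proof of Proposition 1

Split the sample into two parts of size $n'=\lfloor n/2\rfloor$. On the first part, estimate $\langle f,\varphi_k\rangle$ by the average of $Y_i\varphi_k(X_i)$. This is unbiased and has variance at most $2/n'$, since $\mathbb E[Y^2\mid X]\le2$.

For each power of two $D\le n$, let $h_D$ be the estimated expansion with $D$ terms, clipped to $[0,1]$. Then
$$
\mathbb E\|h_D-f\|^2\le B^2D^{-2\beta}+2D/n'.
$$
Take $D_*$ within a factor two of $n^{1/(2\beta+1)}$. By Markov's inequality, $h_{D_*}$ attains the claimed rate with probability at least $1-\delta/2$.

Let $\hat f=h_{\hat D}$ be the candidate with the least squared error on the second part. Condition on the first part and put $\theta_D=\|h_D-f\|$. The variable $(Y-h_D(X))^2-(Y-f(X))^2$ has mean $\theta_D^2$ and second moment at most $5\theta_D^2$. Set
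$$
\eta^2=10(1+\log_2n)/(\delta n').
$$
By Chebyshev's inequality and a union bound, with probability at least $1-\delta/2$ its empirical mean is within $\eta\theta_D$ of $\theta_D^2$ for every $D$. Then $\theta_{\hat D}^2-\theta_{D_*}^2\le\eta(\theta_{\hat D}+\theta_{D_*})$, so $\theta_{\hat D}\le\theta_{D_*}+\eta$. The term $\eta$ is of smaller order than the claimed rate. ∎

## B Lower bound for honest confidence balls

### B.1 Reduction to a divergence bound

Let $f_0\equiv1/2$. Write $\mathbb P_f$ for the law of the transcript, including the internal randomness, and $\mathbb P_0=\mathbb P_{f_0}$. All expectations in this appendix are under $\mathbb P_0$. Define
$$
E=\{\|\hat f-f_0\|\le\hat R\le r\}.
$$
By honesty and the assumption on $r$, we have $\mathbb P_0(E)\ge1/2-\delta\ge9/20$.

**Lemma 3.** *Take a prior on the class over which the strategy is honest, and suppose it gives probability at most $\delta$ to $\{\|f-f_0\|\le2r\}$. Let $\mathbb Q$ be the corresponding mixture of the $\mathbb P_f$. On any $\sigma$-field that contains an event $E'\subset E$ with $\mathbb P_0(E')\ge2/5$,*
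$$
\mathrm{KL}(\mathbb P_0,\mathbb Q)\ge\tfrac1{15}\log(1/\delta).
$$

*Proof.* If $\|f-f_0\|>2r$, then on $E$ the ball misses $f$. Hence $\mathbb Q(E')\le2\delta$. By data processing, the divergence is at least $\frac25\log\frac1{2\delta}-\log2$. This is at least $\frac1{15}\log(1/\delta)$ for $\delta\le1/20$. ∎

All our priors have the following form. Partition $[0,1]^d$ into $q^d$ cubes of side $1/q$, called cells. Fix $\psi:[0,1]^d\to[0,1]$, and let $f=f_0+a_c\psi$ on cell $c$, with independent amplitudes $a_c$. Define
$$
S_c=\sum_{t:X_t\in c}\psi(X_t)\big(Y_t-\tfrac12\big),\qquad V_c=\sum_{t:X_t\in c}\psi(X_t)^2.
$$
Then $\sum_cV_c\le n$. The sampling rule is the same under every $f$, so
$$
\frac{d\mathbb P_f}{d\mathbb P_0}=\prod_c\exp\big(a_cS_c-a_c^2V_c/2\big).\tag{4}
$$
Under $\mathbb P_0$, each $Y_t-1/2$ is standard Gaussian given the past and $X_t$. As functions of the round,
$$
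S_c,\qquad S_c^2-V_c,\qquad S_c^4-6S_c^2V_c+3V_c^2,\qquad e^{aS_c-a^2V_c/2}-1\tag{5}
$$
are therefore martingales with mean zero, for every real $a$.

### B.2 The cost of limited replication

Let $m<\infty$, and assume the hypotheses of Theorem 2(a). Put $\varepsilon=(8mN)^{-1/4}\le1/2$. We show that $r\ge\varepsilon/2$.

Suppose instead that $2r<\varepsilon$. Take $\psi\equiv1$ and let each $a_c$ be uniform on $\{-\varepsilon,\varepsilon\}$. Then $\|f-f_0\|=\varepsilon$ always.

The strategy queries finitely many points, and $\mathbb P_0$ does not depend on $q$. We can thus choose $q$ so large that, under $\mathbb P_0$, two distinct query points share a cell with probability at most $1/20$.

Halt the strategy just before it would make an $(m+1)$-th query in some cell. Since it is $m$-limited, this has $\mathbb P_0$-probability at most $1/20$. The event $E'=E\cap\{\text{no halt}\}$ is determined by the halted transcript, and $\mathbb P_0(E')\ge2/5$.

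For the halted strategy $V_c\le m$, so (5) gives
$$
\mathbb ES_c^2=\mathbb EV_c,\qquad\mathbb ES_c^4\le6\,\mathbb E[S_c^2V_c]\le6m\,\mathbb EV_c.
$$
Using (4) and $\log\cosh y\ge y^2/2-y^4/12$, the divergence between the laws of the halted transcript is
$$
\sum_c\mathbb E\Big[\frac{\varepsilon^2V_c}2-\log\cosh(\varepsilon S_c)\Big]\le\frac{\varepsilon^4}{12}\sum_c\mathbb ES_c^4\le\frac{\varepsilon^4mn}2=\frac{\log(1/\delta)}{16}.
$$
This contradicts Lemma 3.

### B.3 The cost of an unknown amplitude

Let $\varepsilon>0$. For $j\ge1$ put $\Delta_j=4^j\varepsilon$ and $\alpha_j=16^{-j}$, so that $\alpha_j\Delta_j^2=\varepsilon^2$. Under the $j$-th prior, each $a_c$ equals $\Delta_j$ with probability $\alpha_j$ and $0$ otherwise. Let $\mathbb Q_j$ be the resulting mixture, and let $\ell_{jc}=\exp(\Delta_jS_c-\Delta_j^2V_c/2)$.

Write $\phi(y)=y-\log(1+y)$, and recall that $\phi(y)\le y^2$ for $y\ge-1/2$. By (4) and $\mathbb E\ell_{jc}=1$,
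$$
\mathrm{KL}(\mathbb P_0,\mathbb Q_j)=-\sum_c\mathbb E\log\big(1+\alpha_j(\ell_{jc}-1)\big)=\sum_c\mathbb E\,\phi\big(\alpha_j(\ell_{jc}-1)\big).\tag{6}
$$

**Lemma 4.** *For every sequential strategy and every $J\ge1$,*
$$
\sum_{j=1}^J\mathrm{KL}(\mathbb P_0,\mathbb Q_j)\le127\,n\varepsilon^2 .
$$

*Proof.* Fix a continuous $\zeta:\mathbb R\to[0,1]$ with support in $[e,e^2]$ and integral $1$. Define
$$
\chi(\ell)=\int(\ell-t)_+\,\zeta(t)\,dt.
$$
Then $\chi\ge0$, $\chi(1)=0$, $0\le\chi'\le1$, $\chi''=\zeta$ and $\chi(\ell)\ge\ell-e^2$.

We claim that for $0<\alpha\le1/2$ and $\ell>0$,
$$
\phi(\alpha(\ell-1))\le512\alpha^2(\ell-1-\log\ell)+2\alpha\chi(\ell).\tag{7}
$$
Both terms on the right are nonnegative. For $\ell\le16$, the left side is at most $\alpha^2(\ell-1)^2$, and Taylor's formula gives $\ell-1-\log\ell\ge(\ell-1)^2/512$. For $\ell>16$, the left side is at most $\alpha\ell\le2\alpha\chi(\ell)$. This proves (7).

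By (5), $\mathbb E[\ell_{jc}-1-\log\ell_{jc}]=\Delta_j^2\,\mathbb EV_c/2$. Summed over $j$ and $c$, the first term of (7) therefore contributes at most
$$
256\,n\varepsilon^2\sum_j\alpha_j\le\tfrac{256}{15}\,n\varepsilon^2.
$$

The second term contributes $2\varepsilon^2\sum_c\mathbb EG(S_c,V_c)$, where
$$
G(S,V)=\sum_{j=1}^J\Delta_j^{-2}\chi\big(e^{u(\Delta_j)}\big),\qquad u(\Delta)=\Delta S-\Delta^2V/2.
$$
We have $G(0,0)=0$. Differentiation gives
$$
\Big(\partial_V+\tfrac12\partial_S^2\Big)G=\frac12\sum_{j=1}^Je^{2u(\Delta_j)}\,\zeta\big(e^{u(\Delta_j)}\big).\tag{8}
$$

Only indices with $u(\Delta_j)\in[1,2]$ contribute to (8). For $V\ge0$ there are at most two of them. Indeed, suppose that $\Delta<\Delta'<\Delta''$ were three such amplitudes. From $u(\Delta'')>0$ we get $S>\Delta''V/2\ge0$. Successive ratios are at least $4$, so
$$
u(\Delta')\ge\tfrac34\Delta'S\ge3\Delta S\ge3u(\Delta)\ge3,
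$$
which is a contradiction. Hence (8) is at most $e^4$.

A query in cell $c$ with $\psi(X_t)=w$ changes $(S_c,V_c)$ from $(S,V)$ to $(S+wB_1,V+w^2)$ in conditional law, where $B$ is an independent standard Brownian motion. Apply Itô's formula to $G(S+wB_z,V+w^2z)$ for $z\in[0,1]$. The stochastic integral has mean zero, because $\chi'$ is bounded and the exponentials are square integrable. So the conditional expected increase of $G$ is at most $e^4w^2$.

Summing over rounds gives $\sum_c\mathbb EG(S_c,V_c)\le e^4n$. The lemma follows from $256/15+2e^4<127$. ∎

**Lemma 5.** *For every oblivious strategy and every $J\ge1$,*
$$
\sum_{j=J+1}^{2J}\mathrm{KL}(\mathbb P_0,\mathbb Q_j)\le4n\varepsilon^2/J .
$$

*Proof.* Condition on the design, so that $S_c\sim\mathcal N(0,V_c)$. Fix a cell and put $t_j=\Delta_j^2V_c$. Then $\ell_{jc}$ has conditional mean $1$ and conditional variance $e^{t_j}-1$. The two expressions in (6) bound the conditional contribution of this cell by
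$$
\min\big\{-\log(1-\alpha_j),\ \alpha_j^2(e^{t_j}-1)\big\}\le\min\big\{2\alpha_j,\ \alpha_j\varepsilon^2V_c\,e^{t_j}\big\}.
$$
For the indices with $t_j\le J$, the second bound sums to at most
$$
\varepsilon^2V_c\,(e/16)^J/15\le\varepsilon^2V_c/J.
$$
The indices with $t_j>J$ satisfy $\alpha_j<\varepsilon^2V_c/J$. The $\alpha_j$ are geometric, so for these indices the first bound sums to at most $\frac{32}{15}\varepsilon^2V_c/J$. It remains to sum over cells and average over the design. ∎

### B.4 Proof of Theorem 2

In part (a), set $s=1$ in the following definitions. Let
$$
J=\Big\lfloor\frac{\log N}{32s\log16}\Big\rfloor,\qquad\varepsilon^2=\frac{J^\gamma}{2000N}.
$$
For $N$ large we have $J\ge1$ and $16^J\le N^{1/(32s)}$. By Lemma 4 if $\gamma=1$, or Lemma 5 if $\gamma=2$, for any choice of $q$ and $\psi$ there is an index $j\le2J$ with
$$
\mathrm{KL}(\mathbb P_0,\mathbb Q_j)\le\frac{127\,n\varepsilon^2}{J^\gamma}<\frac1{15}\log(1/\delta).\tag{9}
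$$
We now choose $q$ and $\psi$ so that all these priors are supported on the relevant class, and so that
$$
q^d\alpha_{2J}\ge8\log(1/\delta).\tag{10}
$$

*For part (a)*, take $\psi\equiv1$ and any $q$ that satisfies (10). For large $N$ we have $\Delta_{2J}=16^J\varepsilon\le1/2$, so $f$ takes values in $[0,1]$. Put $\omega=1$.

*For part (b)*, fix a nonzero smooth $\psi_0:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$. Let $\omega$ be its $L^2$ norm, and let $H\ge2$ bound its derivatives up to order $s$. Let $\psi$ be a rescaled copy of $\psi_0$ on each cell, with $q=\lceil N^{1/(8s)}\rceil$. For large $N$,
$$
Hq^s\Delta_{2J}\le H2^sJ\,N^{1/8+1/32-1/2}\le1,
$$
so $f\in\mathcal H_s$. The condition $\delta\ge1/n$ gives $N\ge n/\log n\ge\sqrt n$, and thus $\log(1/\delta)\le2\log N$. Since $q^d\alpha_{2J}\ge N^{1/(16s)}$, condition (10) holds for large $N$.

In both cases, under the $j$-th prior,
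$$
\|f-f_0\|^2=\omega^2\Delta_j^2\,q^{-d}\,\xi,\qquad\xi\sim\mathrm{Binomial}(q^d,\alpha_j).
$$
By Chernoff's bound and (10), this is at least $\omega^2\varepsilon^2/2$, except with probability $\exp(-q^d\alpha_j/8)\le\delta$. If $2r<\omega\varepsilon/\sqrt2$, then Lemma 3 with $E'=E$ contradicts (9). Therefore
$$
r\ge\frac{\omega\varepsilon}{2\sqrt2}\ge c\,\frac{(\log N)^{\gamma/2}}{\sqrt N}.
$$
This proves part (b). Together with the bound $r\ge\frac12(8mN)^{-1/4}$ from Section B.2, it proves part (a). ∎
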